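# SHARP DEVIATION BOUNDS FOR SPLINE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the local error of spline algorithms for linear problems on a set $\{f:\|Tf\|\le1\}$, assuming that splines exist and that the radius of information is finite. This error is known to be at most twice the smallest possible one, and to be minimal if $T$ maps onto a Hilbert space. We prove that the factor is at most $1+\cos(\pi\theta/2)$ if the range of $T$ is a subspace of a complex interpolation space $[X_0,H]_\theta$, where $X_0$ is any Banach space, $H$ is a Hilbert space and $0<\theta<1$. For each $\theta$ this constant is best possible in that class of spaces. We also find the sharp constant for $L_p$, $1<p<\infty$. Neither constant can be lowered by any method that reconstructs $f$ without reference to the solution operator.

## 1. INTRODUCTION

Let $S$ and $T$ be linear operators. An element $f$ with $\|Tf\|\le1$ is known only through a vector $y=\mathfrak Nf$ of $n$ linear measurements, and $Sf$ is to be approximated. A spline algorithm picks an element $\sigma(y)$ which fits the data and minimizes $\|T\sigma\|$, and returns $S\sigma(y)$. The deviation of an algorithm is the largest factor, over all $y$, by which its error for the data $y$ exceeds the least error possible for those data.

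Deviation was introduced by Wasilkowski and Woźniakowski [78]. Their main result, Theorem 4.1, says that a unique spline algorithm has deviation at most two, and that all other homogeneous algorithms have infinite deviation. Their Theorem 5.1 gives deviation one when $T$ maps onto a Hilbert space. Their Example 6.2, in which the unit ball is a rectangle, has deviation arbitrarily close to two. This leaves two questions.

(1.1) What is the true bound on the deviation for spaces between these extremes?

(1.2) Can a different reconstruction of $f$, not necessarily homogeneous, have a better bound?

The factor two has remained the standard guarantee outside the Hilbert case. See Traub, Wasilkowski and Woźniakowski [88, Chapter 4] for the general theory, DeVore, Petrova and Wojtaszczyk [17] for data assimilation in Banach spaces, Binev, Bonito, DeVore and Petrova [22] for learning problems, and Section 2 of the survey by Krieg and Ullrich [26]. Kon and Tempo [89] studied the linearity of spline algorithms, and Krieg and Kritzer [24] studied the global error of homogeneous algorithms. We know of no earlier answer to (1.1) for $L_p$ or for interpolation spaces. Uniform convexity and smoothness alone do not give a constant below two, as Example 3.1 shows.

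The paper is arranged as follows. Section 2 fixes the notation and two standing assumptions: splines exist, and the radius of information is finite. Section 3 reduces (1.1) to an inequality for orthogonal vectors. Section 4 contains the main result. If the range of $T$ is a subspace of $[X_0,H]_\theta$, with $H$ a Hilbert space and $0<\theta<1$, then the spline algorithm is unique and its deviation is at most
$$1+\cos\frac{\pi\theta}{2}.$$
The bounds two and one quoted above are the limits of this expression at $\theta=0$ and $\theta=1$. The result applies, for example, to mixed-norm and Besov spaces with exponents in $(1,\infty)$.

In Section 5 we show that the constant is attained for every $\theta$, over the real and the complex field. We also give a problem for which no reconstruction independent of $S$ has a smaller bound. In Section 6 we find the exact constant $d_p$ for $L_p$. For real nonatomic $L_p$, the answer to (1.2) is negative for *every* information operator such that $T(\ker\mathfrak N)$ is closed and proper. Section 7 is a summary.

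Several ingredients come from other work. The spaces of Section 4 were introduced by Pisier [79]; see also Pisier [10]. Our proof uses the method of analytic families of Stein [56]. An inequality $\|a-cZ\|_p\le\|a+Z\|_p$ for random variables $Z$ of mean zero, with some $c=c(p)>0$, is known from the randomization technique of Bourgain [80]. See O'Donnell [14, Lemma 10.43] and the exercises there, which include the best $c$ for $p=4$. The upper bound of Section 6 rests on the same pointwise comparison, which we do not claim as new. The contributions of that section are the application to local errors and the matching lower bound.

## 2. BASIC CONCEPTS AND DEFINITIONS

We keep the notation of Wasilkowski and Woźniakowski [78]. The scalar field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Let $\mathfrak F_1$ be a linear space, let $\mathfrak F_2$ and $\mathfrak F_4$ be normed spaces, and let
$$S:\mathfrak F_1\to\mathfrak F_2,\qquad T:\mathfrak F_1\to\mathfrak F_4,\qquad \mathfrak N:\mathfrak F_1\to\mathbb K^n$$
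be linear, with $T$ and $\mathfrak N$ onto. Put $\mathfrak F_0=\{f:\|Tf\|\le1\}$. For $y\in\mathfrak N(\mathfrak F_0)$ put
$$V(y)=\{f\in\mathfrak F_0:\mathfrak Nf=y\},\qquad U(y)=SV(y).$$

An algorithm is a map $\varphi:\mathfrak N(\mathfrak F_0)\to\mathfrak F_2$. It is homogeneous if $\varphi(cy)=c\varphi(y)$ whenever both sides are defined. Its local error is
$$e(\varphi,y)=\sup_{u\in U(y)}\|u-\varphi(y)\|.$$
The infimum of this error over all algorithms is the Chebyshev radius $\operatorname{rad}U(y)$. The radius of information is $r(\mathfrak N,S,T)=\sup_y\operatorname{rad}U(y)$.

**Definition 2.1**

The *deviation* $\operatorname{dev}(\varphi)$ is the least $C\ge1$ such that
$$e(\varphi,y)\le C\operatorname{rad}U(y),\qquad\forall y\in\mathfrak N(\mathfrak F_0).$$
It is $+\infty$ if there is no such $C$. ∎

A *spline* $\sigma(y)$ is a minimizer of $\|Tf\|$ subject to $\mathfrak Nf=y$. A *spline algorithm* has the form $\varphi^s(y)=S\sigma(y)$. Throughout the paper we assume:

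(2.1) a spline exists for every $y$;

(2.2) $r(\mathfrak N,S,T)<+\infty$.

Both assumptions are also made by Wasilkowski and Woźniakowski [78]. The first holds if $\mathfrak F_4$ is a reflexive Banach space and $T(\ker\mathfrak N)$ is closed. The second implies
$$\ker\mathfrak N\cap\ker T\subset\ker S.\tag{2.3}$$

A spline does not depend on $S$, so one reconstruction of $f$ serves all solution operators. To study (1.2) we compare it with all other methods having this property.

**Definition 2.2**

A *reconstruction* is any map $G:\mathfrak N(\mathfrak F_0)\to\mathfrak F_1$. For a solution operator $S$ it yields the algorithm $S\circ G$. ∎

A reconstruction need not be homogeneous, continuous or consistent with the data.

## 3. SPLINES AND ORTHOGONALITY

Let $X$ be a normed space. Following Birkhoff [35], write $x\perp h$ if $\|x+th\|\ge\|x\|$ for all real $t$. Thus $T\sigma(y)\perp Th$ for every $h\in\ker\mathfrak N$.

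**Definition 3.1**

The *reflection constant* $\lambda(X)$ is the largest $\lambda\in[0,1]$ such that
$$x\perp h\quad\text{implies}\quad\|x-\lambda h\|\le\|x+h\|.\tag{3.1}$$
∎

By convexity, (3.1) holds for all $\lambda\in[0,\lambda(X)]$. The constant depends only on the real subspaces of $X$ of dimension at most two, and it does not decrease on passing to a subspace. For other constants measuring the asymmetry of Birkhoff orthogonality, see Balestro, Martini and Teixeira [16].

**Lemma 3.1**

Let $\lambda=\lambda(\mathfrak F_4)$. Every spline algorithm has deviation at most $2/(1+\lambda)$. If $\lambda>0$, the spline algorithm is unique and every other homogeneous algorithm has infinite deviation.

**Proof**

Let $f=\sigma(y)+h\in V(y)$. By (3.1), $\sigma(y)-\lambda h\in V(y)$ as well. Hence
$$(1+\lambda)\|Sf-S\sigma(y)\|=\|Sf-S(\sigma(y)-\lambda h)\|\le2\operatorname{rad}U(y),$$
which is the first claim.

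Let $\lambda>0$ and let $\sigma_1,\sigma_2$ be splines for the same data. Suppose that $v=T(\sigma_2-\sigma_1)\ne0$. The real minimizers of $t\mapsto\|T\sigma_1+tv\|$ form a compact interval $[t_1,t_2]\supset[0,1]$. Apply (3.1) to $x=T\sigma_1+t_1v$ and $h=(t_2-t_1)v$. It shows that $t_1-\lambda(t_2-t_1)$ is also a minimizer, a contradiction. So $T\sigma_1=T\sigma_2$, and $S\sigma_1=S\sigma_2$ by (2.3).

The last claim now follows as in Wasilkowski and Woźniakowski [78]. Let $\varphi$ be homogeneous with deviation $C<\infty$. If $T\sigma(y)\ne0$, put $\tilde y=y/\|T\sigma(y)\|$. Every element of $V(\tilde y)$ is a spline, so $U(\tilde y)$ is a single point. Thus $\varphi(\tilde y)=S\sigma(\tilde y)$, and by homogeneity $\varphi(y)=S\sigma(y)$. If $T\sigma(y)=0$, then $t\|\varphi(y)-S\sigma(y)\|\le C\,r(\mathfrak N,S,T)$ for all $t>0$, with the same conclusion. ∎

**Remark 3.1**

Nothing is lost in Lemma 3.1 if all subspaces of a real space $X$ are allowed as $\mathfrak F_4$. Indeed, let $\lambda(X)<\mu\le1$ and choose $x\perp h$ with $\|x-\mu h\|>\|x+h\|=1$. These vectors are linearly independent. On their span put $T=I$, $\mathfrak N(sx+th)=s$ and $S(sx+th)=t$. Then $\varphi=0$ is a spline algorithm, and $U(1)=[-a,b]$ with $0\le a<\mu$ and $b\ge1$. Its deviation is at least $2b/(a+b)>2/(1+\mu)$. ∎

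**Lemma 3.2**

If $W$ is a finite dimensional subspace of $X$, then $\lambda(X/W)\ge\lambda(X)$.

**Proof**

Let $\dot x\perp\dot h$ in $X/W$. Choose representatives $x$ of $\dot x$ and $f$ of $\dot x+\dot h$ of minimal norm, and put $h=f-x$. Then $\|x+th\|\ge\|\dot x+t\dot h\|\ge\|x\|$ for real $t$, so $x\perp h$. With $\lambda=\lambda(X)$ we get
$$\|\dot x-\lambda\dot h\|\le\|x-\lambda h\|\le\|f\|=\|\dot x+\dot h\|.$$
∎

The following example shows that closeness to a Hilbert norm does not by itself lower the deviation.

**Example 3.1**

Let $q>2$. Give $\mathbb R^2$ the Day–James norm which equals the $\ell_2$ norm where $f_0f_1\ge0$ and the $\ell_q$ norm where $f_0f_1\le0$. It is uniformly convex and uniformly smooth, and it tends to the Euclidean norm as $q\to2$. Put $T=I$, $\mathfrak Nf=f_0$ and $Sf=f_1$. Then $\varphi^s=0$ and
$$U(y)=\big[-(1-y^q)^{1/q},\ (1-y^2)^{1/2}\big],\qquad0<y<1.$$
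Letting $y\to1$ gives $\operatorname{dev}(\varphi^s)=2$ for every $q>2$. ∎

## 4. SPLINE ALGORITHMS IN A θ-HILBERTIAN CASE

We recall the complex interpolation method of Calderón [64]. Let $\Sigma=\{z:0\le\operatorname{Re}z\le1\}$. We call $\operatorname{Re}z=0$ the left line and $\operatorname{Re}z=1$ the right line.

Let $(X_0,X_1)$ be a compatible couple of complex Banach spaces. Consider bounded continuous functions $\mathbf f:\Sigma\to X_0+X_1$ which are analytic inside $\Sigma$, and which are bounded and continuous into $X_j$ on the line $\operatorname{Re}z=j$. Put
$$\|\mathbf f\|=\max_{j=0,1}\sup_{t\in\mathbb R}\|\mathbf f(j+it)\|_{X_j}.$$
For $0<\theta<1$, the space $[X_0,X_1]_\theta$ consists of the values $\mathbf f(\theta)$, with the quotient norm. This norm is unchanged if $\mathbf f$ is required to vanish at infinity, or if $\theta$ is replaced by another point with real part $\theta$.

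Call $\mathbf f$ *elementary* if it is a finite sum of vectors from $X_0\cap X_1$ multiplied by bounded continuous scalar functions analytic inside $\Sigma$. We use three facts from Bergh and Löfström [76, Theorem 4.2.2, Lemma 4.2.3, Corollary 4.5.2].

(a) The space $[X_0,X_1]_\theta$ and its norm do not change if each $X_j$ is replaced by the closure of $X_0\cap X_1$ in it.

(b) Every vector in the unit ball of $[X_0,X_1]_\theta$ is a limit of values $\mathbf f(\theta)$ with $\mathbf f$ elementary and $\|\mathbf f\|\le1$.

(c) If $X_0\cap X_1$ is dense in both spaces and one of them is reflexive, then $[X_0,X_1]_\theta^*=[X_0^*,X_1^*]_\theta$ with equal norms. The duality extends the natural pairing with $X_0\cap X_1$.

**Definition 4.1**

Let $0<\theta<1$. A real or complex normed space is *$\theta$-Hilbertian* if, as a real space, it is linearly isometric to a real subspace of some $[X_0,H]_\theta$ with $H$ a Hilbert space. ∎

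This is Pisier's notion, extended to subspaces. No condition is imposed on $X_0$.

In this section and the next we use the functions
$$c(z)=\cos\frac{\pi z}2,\qquad\tau(z)=\tan\frac{\pi z}4,\qquad\rho(z)=\frac{c(z)-1}{c(z)+1}=-\tau(z)^2.\tag{4.1}$$
On $\Sigma$ we have $\operatorname{Re}c\ge0$, $\operatorname{Re}\tau\ge0$ and $|\tau|\le1$. On the left line $c$ is real, $\tau$ is purely imaginary and $0\le\rho<1$. On the right line $c$ is purely imaginary and $|\tau|=|\rho|=1$.

The idea of the proof is as follows. For a rank one projection $P$ of norm one, the operator $\rho I+(1-\rho)P$ is a contraction in any space if $0\le\rho\le1$, and in a Hilbert space if $|\rho|\le1$. The function (4.1) joins these two ranges and is negative at $\theta$. Since $P$ need not be defined on $X_0$ or $H$, it must be allowed to vary with $z$.

**Lemma 4.1**

If $X$ is $\theta$-Hilbertian, then $\lambda(X)\ge\tan^2(\pi\theta/4)$.

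**Proof**

We may assume that $X=[X_0,H]_\theta$ and, by (a), that $X_0\cap H$ is dense in both spaces. Put $\lambda=\tan^2(\pi\theta/4)=-\rho(\theta)$. Let $x\perp h$. The case $x=0$ is trivial, so let $\|x\|=1$, and put $f=x+h$.

By the Hahn–Banach theorem there is $\ell\in X^*$ with $\|\ell\|=\ell(x)=1$ and $\operatorname{Re}\ell(h)=0$. Write $\ell(f)=1+i\beta$ with $\beta$ real. To remove $\beta$, define
$$b=\frac{\beta}{1+c(\theta)},\qquad\mu(z)=\frac1{1+ib(1+c(z))},$$
$$\omega=\rho+(1-\rho)\mu=\frac{1+ibc-ib}{1+ibc+ib}.$$
Since $\operatorname{Re}c\ge0$, the functions $\mu$ and $\omega$ are bounded and continuous on $\Sigma$ and analytic inside. We have $|\mu|\le1$ on the left line, $|\omega|=1$ on the right line, and
$$\mu(\theta)\ell(f)=1.\tag{4.2}$$

Fix $g\in X^*$ with $\|g\|\le1$. By (b) and (c), we can choose elementary functions $\mathbf x,\mathbf f$ for the couple $(X_0,H)$ and $\boldsymbol\ell,\mathbf g$ for the couple $(X_0^*,H^*)$, all of norm at most one, whose values at $\theta$ are as close as we wish to $x$, $f/\|f\|$, $\ell$ and $g$. Define
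$$m=\langle\boldsymbol\ell,\mathbf x\rangle,\qquad B=\rho\,\langle\mathbf g,\mathbf f\rangle+(\omega-\rho)\,\langle\boldsymbol\ell,\mathbf f\rangle\langle\mathbf g,\mathbf x\rangle.$$
These scalar functions are bounded and continuous on $\Sigma$ and analytic inside, and $|m|\le1$ on both lines.

On the left line,
$$|B|\le\rho+(1-\rho)|\mu|\le1.$$

Now fix $z$ on the right line. Write $\boldsymbol\ell(z)=(\cdot,v)_H$ with $\|v\|_H\le1$. Then
$$\|v-\mathbf x\|_H^2\le2\operatorname{Re}(1-m).$$
The operator $A=\rho I+(\omega-\rho)(\cdot,\mathbf x)_H\,\mathbf x$ on $H$ is normal, and its spectrum lies on the segment joining $\rho$ and $\omega$. Hence $\|A\|\le1$. Also
$$B=\langle\mathbf g,A\mathbf f\rangle+(\omega-\rho)(\mathbf f,v-\mathbf x)_H\langle\mathbf g,\mathbf x\rangle.$$
Therefore, for every $\eta>0$,
$$|B|\le1+2\sqrt{2\operatorname{Re}(1-m)}\le1+\eta+\frac2\eta\operatorname{Re}(1-m)\le\exp\Big(\eta+\frac2\eta\operatorname{Re}(1-m)\Big).$$

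Thus the bounded function $B\exp(-2(1-m)/\eta)$ has modulus at most $e^\eta$ on both lines. By the three lines theorem,
$$|B(\theta)|\le\exp\Big(\eta+\frac2\eta\operatorname{Re}(1-m(\theta))\Big).$$
Keep $\eta$ fixed and let the four values at $\theta$ tend to their targets. Then $m(\theta)\to1$ and, by (4.2),
$$B(\theta)\to\frac{g\big(-\lambda f+(1+\lambda)x\big)}{\|f\|}=\frac{g(x-\lambda h)}{\|x+h\|}.$$
Letting $\eta\to0$ and taking the supremum over $g$, we obtain $\|x-\lambda h\|\le\|x+h\|$. ∎

We can now state the main result.

**Theorem 4.1**

Assume (2.1) and (2.2), and let $\mathfrak F_4$ be $\theta$-Hilbertian, $0<\theta<1$. Then there is exactly one spline algorithm $\varphi^s$, and
$$\operatorname{dev}(\varphi^s)\le1+\cos\frac{\pi\theta}2.\tag{4.3}$$
Every other homogeneous algorithm has infinite deviation.

**Proof**

Apply Lemmas 3.1 and 4.1, and note that $2/(1+\tan^2(\pi\theta/4))=1+\cos(\pi\theta/2)$. ∎

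The bound does not depend on $S$, $\mathfrak F_2$, $\mathfrak N$ or $n$. We give two applications.

**Example 4.1**

Let $1<p,q<\infty$, let $p',q'$ be the conjugate exponents, and put $\bar p=\max(p,p',q,q')$. For $0<\theta<2/\bar p$ there are $p_0,q_0\in(1,\infty)$ with
$$\frac1p=\frac{1-\theta}{p_0}+\frac\theta2,\qquad\frac1q=\frac{1-\theta}{q_0}+\frac\theta2.$$
Then $L_p(L_q)=[L_{p_0}(L_{q_0}),L_2(L_2)]_\theta$ with equal norms; see Bergh and Löfström [76, Theorems 5.1.1 and 5.1.2]. Letting $\theta\to2/\bar p$, we find
$$\operatorname{dev}(\varphi^s)\le1+\cos\frac{\pi}{\bar p}$$
whenever $\mathfrak F_4$ is a subspace of $L_p(L_q)$. This includes the Besov and Triebel–Lizorkin spaces with exponents $p,q$ under their Littlewood–Paley norms, which are subspaces of $\ell_q(L_p)$ and $L_p(\ell_q)$. ∎

**Example 4.2**

DeVore, Petrova and Wojtaszczyk [17] consider $S=I$ on the set $\{f\in X:\operatorname{dist}(f,W)\le\varepsilon\}$, where $\dim W<\infty$. They obtain algorithms with deviation at most two. Here $T$ is a multiple of the quotient map onto $X/W$, and a spline minimizes the distance to $W$ subject to the data. If $X$ is $\theta$-Hilbertian and (2.1), (2.2) hold, then Lemmas 3.1, 3.2 and 4.1 replace two by $1+\cos(\pi\theta/2)$. ∎

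## 5. SHARPNESS OF THE BOUND

Fix $0<\theta<1$ and put $\alpha=\pi\theta/2$. Let $J=\{1\}$ or $J=\{1,2,\dots\}$. We work with complex sequences $f$ indexed by $\{0\}\cup J$, with unit vectors $e_j$.

Let $H=\ell_2$. Let $X_0$ be the space of all such sequences, required to tend to zero if $J$ is infinite, with the norm
$$\|f\|_{X_0}=\sup_{j\in J}\max\big(|f_0|,\ |f_0-(1+i)f_j|,\ |f_0-(1-i)f_j|\big).$$
This norm is equivalent to the supremum norm. Put $E=[X_0,H]_\theta$, with norm $\|\cdot\|$. Since $H\subset X_0$, we have $E\subset X_0$.

Consider the problem
$$\mathfrak F_1=\mathfrak F_4=\{f\in E:\text{all coordinates lie in }\mathbb K\},\quad T=I,\quad\mathfrak Nf=f_0,\quad S_jf=f_j\quad(j\in J).\tag{5.1}$$
The relations $\|e_0\|=1$ and $|f_0|\le\|f\|$ hold in $X_0$ and in $H$, and therefore in $E$. Hence $\sigma(y)=ye_0$, and $\varphi^s=0$ for each $S_j$. Assumptions (2.1) and (2.2) hold.

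We shall describe $U(y)$ for $y$ close to one. Call $k\in\mathbb C$ *admissible* if, for all sufficiently small $\varepsilon>0$, all $j\in J$ and all $f\in E$,
$$\|e_0+\varepsilon ke_j\|\le e^{\varepsilon^2/2},\qquad|f_0-\varepsilon kf_j|\le e^{\varepsilon^2/2}\|f\|.\tag{5.2}$$
The first inequality will give points of $U(y)$, and the second will give half-planes containing it. Square roots below are principal.

**Lemma 5.1**

For every real $t$, the number
$$k(t)=\sqrt{1+i\cot\alpha\,\sin t}\ \ \frac{\sin\alpha\cos t-i\sin t}{1-\cos\alpha\cos t}\tag{5.3}$$
is a limit of admissible numbers. The number $k(0)=\cot(\alpha/2)$ is a limit of real admissible numbers.

**Proof**

Put $\gamma(z)=\sin(\pi z/2)=2\tau/(1+\tau^2)$. Then $\operatorname{Re}\gamma\ge0$ on $\Sigma$, with strict inequality inside, and $\gamma$ is positive on the right line. For $\delta>0$ define
$$u_\delta=\frac{\sqrt2}{\sqrt{\tau+\delta}\ \sqrt{1+\delta+\tau^2}}.$$
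Both radicands have real part at least $\delta$. So $u_\delta$ is bounded and continuous on $\Sigma$ and analytic inside.

On the left line $\tau$ is imaginary and $1+\delta+\tau^2>0$. Hence
$$|\arg u_\delta|\le\tfrac12\arctan(1/\delta)<\pi/4.\tag{5.4}$$
On the right line $|\tau+\delta|\ge1$ and $|1+\delta+\tau^2|\ge|1+\tau^2|$. Hence
$$|u_\delta|^2\le\frac2{|1+\tau^2|}=\gamma.\tag{5.5}$$
The function $\rho u_\delta$ satisfies the same two bounds, apart from vanishing at $z=0$.

Fix $z_0$ with $\operatorname{Re}z_0=\theta$ and put $R=\operatorname{Re}\gamma(z_0)$. Let $\mathbf k$ be either $u_\delta/\sqrt R$ or $\rho u_\delta/\sqrt R$. We claim that $\mathbf k(z_0)$ is admissible. Put
$$w(z)=\exp\big(-\varepsilon^2\gamma(z)/(2R)\big).$$
Then $|w|\le1$ on $\Sigma$ and $|w(z_0)|=e^{-\varepsilon^2/2}$.

By (5.4), there is $\kappa>0$ such that $\operatorname{Re}((1\pm i)\mathbf k)\ge\kappa|\mathbf k|$ on the left line. Since $\mathbf k$ is bounded, for all small $\varepsilon$ we have there
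$$|1-(1\pm i)\varepsilon\mathbf k|^2\le1-2\kappa\varepsilon|\mathbf k|+2\varepsilon^2|\mathbf k|^2\le1.$$
Thus $\|e_0+\varepsilon\mathbf ke_j\|_{X_0}=1$. For small $\varepsilon$, the number $\varepsilon\mathbf k$ also lies in the triangle with vertices $0$, $1+i$, $1-i$. So the functional $f\mapsto f_0-\varepsilon\mathbf kf_j$ has norm at most one on $X_0$.

On the right line this vector and this functional both have Hilbert norm $(1+\varepsilon^2|\mathbf k|^2)^{1/2}$. By (5.5), this is at most $1/|w|$.

Consequently the function $w\,(e_0+\varepsilon\mathbf ke_j)$ has norm at most one. Evaluating it at $z_0$ gives the first inequality in (5.2). For the second, take any $\mathbf f$ with $\mathbf f(z_0)=f$ and apply the three lines theorem to $w\,(\mathbf f_0-\varepsilon\mathbf k\mathbf f_j)$. This proves the claim.

As $\delta\to0$, we have $u_\delta\to\sqrt\gamma/\tau$ inside $\Sigma$. Indeed, the limit and $\sqrt\gamma/\tau$ are analytic, have the same square, and are positive on $(0,1)$. Hence the two numbers
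$$\sqrt{\gamma(z_0)/R}\,\big/\,\tau(z_0),\qquad-\sqrt{\gamma(z_0)/R}\ \tau(z_0)$$
are limits of admissible numbers. Writing $\pi z_0/2=\alpha+is$, we find
$$\frac{\gamma(z_0)}R=1+i\cot\alpha\tanh s,$$
$$\frac1{\tau(z_0)}=\frac{\sin\alpha-i\sinh s}{\cosh s-\cos\alpha},\qquad-\tau(z_0)=\frac{-\sin\alpha-i\sinh s}{\cosh s+\cos\alpha}.$$
The substitution $\sin t=\tanh s$, $\cos t=\pm1/\cosh s$ gives (5.3) for $\cos t\ne0$. The remaining $t$ follow by continuity. Finally, $u_\delta(\theta)$ is real, which proves the last assertion. ∎

Let $\Delta\subset\mathbb C$ be the closed disc with center $\cot\alpha$ and radius $1/\sin\alpha$. The origin lies in its interior.

**Lemma 5.2**

If $b\in\mathbb C$ satisfies $\operatorname{Re}(kb)\ge-1$ for all admissible $k$, then $b\in\Delta$.

**Proof**

Let $g=g_1+ig_2$ be the square root in (5.3), and put $D=1-\cos\alpha\cos t>0$. Then
$$g_1\ge1,\qquad g_1^2-g_2^2=1,\qquad2g_1g_2=\cot\alpha\sin t.$$
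Since $\sin^2\alpha\cos^2t+\sin^2t=|g|^4\sin^2\alpha$, we have $D|k(t)|=|g|^3\sin\alpha$. Moreover,
$$D\big(1+\cot\alpha\operatorname{Re}k(t)\big)=1+(g_1-1)\cos\alpha\cos t+2g_1g_2^2\le g_1(1+2g_2^2)=g_1|g|^2\le|g|^3.$$
Thus
$$1+\cot\alpha\operatorname{Re}k(t)\le|k(t)|/\sin\alpha.\tag{5.6}$$

As $t$ runs over $[0,2\pi]$, the factor $g$ stays in the right half-plane, while $\sin\alpha\cos t-i\sin t$ winds once around zero. So $k(t)$ is never zero and takes every argument. Choose $t$ such that $k(t)(b-\cot\alpha)$ is real and nonpositive. By Lemma 5.1, $\operatorname{Re}(k(t)b)\ge-1$. Together with (5.6) this gives
$$|k(t)|\,|b-\cot\alpha|=-\operatorname{Re}(k(t)b)+\cot\alpha\operatorname{Re}k(t)\le|k(t)|/\sin\alpha.$$
∎

**Theorem 5.1**

Let $0<\theta<1$, and let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Consider the problem (5.1), in which $\mathfrak F_4$ is $\theta$-Hilbertian and $n=1$.

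(i) For every $S_j$, equality holds in (4.3). In particular, the bound is attained in dimension two.

(ii) If $J$ is infinite, then every reconstruction $G$ satisfies
$$\sup_{j\in J}\operatorname{dev}(S_j\circ G)\ge1+\cos\frac{\pi\theta}2.$$

**Proof**

Put
$$K_\varepsilon=\{f_j/\varepsilon:\ f\in E,\ f_0=1,\ \|f\|\le e^{\varepsilon^2/2}\}\subset\mathbb C.$$
This set is convex and contains zero. It does not depend on $j$, since permutations of $J$ are isometries of $E$.

Fix $\eta>0$. We claim that $K_\varepsilon\subset(1+\eta)\Delta$ for all small $\varepsilon$. If not, convexity gives a sequence $\varepsilon_\nu\to0$ and points $b_\nu\in K_{\varepsilon_\nu}$ on the boundary of $(1+\eta)\Delta$. We may assume that they converge to a point $b$, and then $b\notin\Delta$. For each admissible $k$ and all large $\nu$, (5.2) gives
$$1-\varepsilon_\nu^2\operatorname{Re}(kb_\nu)\le e^{\varepsilon_\nu^2}.$$
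Hence $\operatorname{Re}(kb)\ge-1$. This contradicts Lemma 5.2 and proves the claim.

By Lemma 5.1, choose a real admissible $k>\cot(\alpha/2)-\eta$. Fix $\varepsilon$ so small that (5.2) and the claim hold, and put $y=e^{-\varepsilon^2/2}$. For every $S_j$ and either field, $U(y)\subset y\varepsilon K_\varepsilon$. Since the center of $\Delta$ is real,
$$\operatorname{rad}U(y)\le y\varepsilon(1+\eta)/\sin\alpha.$$
On the other hand, $y(e_0+\varepsilon ke_j)\in V(y)$. So every algorithm $\varphi$ for $S_j$ satisfies
$$e(\varphi,y)\ge y\varepsilon k-|\varphi(y)|.$$

In case (i) we have $\varphi^s(y)=0$. In case (ii) we have $S_jG(y)\to0$ as $j\to\infty$, because $G(y)\in X_0$. In both cases the deviation, or its supremum over $j$, is at least
$$\frac{(\cot(\alpha/2)-\eta)\sin\alpha}{1+\eta}.$$
As $\eta\to0$ this tends to $\cot(\alpha/2)\sin\alpha=1+\cos\alpha$. The reverse inequality in (i) is Theorem 4.1. ∎

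## 6. SPLINE ALGORITHMS IN THE $L_p$ CASE

The constant (4.3) is sharp for the class of $\theta$-Hilbertian spaces, but a particular space may admit a smaller one. We now find it for $L_p$, $1<p<\infty$.

Let
$$\psi(t)=|1+t|^p-1-pt,\qquad t\in\mathbb R.$$
This function is strictly convex, with minimum $\psi(0)=0$. For each $a>0$ there is exactly one $b>0$ with $\psi(-a)=\psi(b)$. Call $(a,b)$ a *level pair*. Taking the infimum and supremum over level pairs, put
$$\lambda_p=\inf\min\Big(\frac ab,\frac ba\Big),\qquad d_p=\frac2{1+\lambda_p}=\sup\frac{2\max(a,b)}{a+b}.\tag{6.1}$$
The ratio $b/a$ is continuous in $a$ and tends to one as $a\to0$ and as $a\to\infty$. Hence $\lambda_p>0$ and $d_p<2$. Since $\psi$ is monotone on each half-line,
$$\psi(-\lambda_pt)\le\psi(t),\qquad t\in\mathbb R.\tag{6.2}$$

The constant has the explicit form
$$d_p=1+\sup_{s>0}\left|\left(\frac{(s+1)^p-|s-1|^p}{2p}\right)^{1/(p-1)}-s\right|.\tag{6.3}$$
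To see this, note that $(a,b)$ is a level pair iff $(1+b)^p-|1-a|^p=p(a+b)$. Multiplication by $\xi=2/(a+b)$ takes the points $1-a$, $1$, $1+b$ to points $s-1$, $\xi$, $s+1$. These satisfy
$$|s+1|^p-|s-1|^p=2p\,\xi^{p-1},\qquad|\xi-s|=\frac{|a-b|}{a+b}.$$
In particular $s>0$. By the mean value theorem, every $s>0$ arises in this way.

**Theorem 6.1**

Let $1<p<\infty$.

(i) Assume (2.1) and (2.2). Suppose that every real subspace of $\mathfrak F_4$ of dimension at most two is linearly isometric to a subspace of a real $L_p$ space. Then the spline algorithm is unique, $\operatorname{dev}(\varphi^s)\le d_p$, and every other homogeneous algorithm has infinite deviation.

(ii) Let $\mathbb K=\mathbb R$ and $\mathfrak F_4=L_p(\mu)$, where $\mu$ is $\sigma$-finite and nonatomic. Let $\mathfrak N$ be any information operator such that $M=T(\ker\mathfrak N)$ is closed and $M\ne\mathfrak F_4$. Then
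$$\min_G\ \sup_S\ \operatorname{dev}(S\circ G)=d_p,$$
where $G$ runs over all reconstructions and $S$ over the functionals $\ell\circ T$ with $\ell\in L_p(\mu)^*$. The minimum is attained by $G=\sigma$.

**Proof**

For $x$ in real $L_p(\mu)$ with $\|x\|=1$, put $d\nu=|x|^pd\mu$ and
$$\Psi(h)=\|x+h\|^p-1-p\int|x|^{p-1}\operatorname{sgn}(x)\,h\,d\mu=\int_{x\ne0}\psi(h/x)\,d\nu+\int_{x=0}|h|^p\,d\mu.\tag{6.4}$$
The function $\Psi$ is continuously Fréchet differentiable, and $\Psi'(0)=0$. If $x\perp h$, the linear term vanishes, so $\Psi(th)=\|x+th\|^p-1$ for all real $t$. By (6.2), $\Psi(-\lambda_ph)\le\Psi(h)$. Hence $\lambda(L_p)\ge\lambda_p$, and (i) follows from Lemma 3.1.

In (ii), assumptions (2.1) and (2.2) hold. By (i), it remains to prove the lower bound for an arbitrary $G$. Since $M$ is closed and proper, there is $y_0$ such that $x=T\sigma(y_0)$ has norm one. Then $x\perp h$ for all $h\in M$.

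For $\varepsilon>0$ put $\kappa=(1+\varepsilon)^{-1/p}$ and $y=\kappa y_0$. Then
$$TV(y)=\kappa(x+K),\qquad K=\{h\in M:\Psi(h)\le\varepsilon\}.$$
Write $TG(y)=\kappa(x+g)$. Suppose first that $g\notin K$ for some $\varepsilon$. The set $K$ is closed, bounded and convex, so there is $\ell$ with $\ell(g)>\sup\ell(K)$. For $S=\ell\circ T$ the local error then exceeds the length of the interval $U(y)$, and the deviation is at least two. We may therefore assume that $g\in K$ for every $\varepsilon$.

The subspace $M$ is closed and has finite codimension. So it is the common kernel of finitely many $w_i\in L_{p'}$, and there are $z_i\in L_p$ biorthogonal to them. For large $L$ the set
$$\Omega=\{x\ne0,\ |w_i|\le L|x|^{p-1}\text{ for all }i\}$$
has $\nu(\Omega)>0$. Fix such an $L$, a level pair $(a,b)$, and a number $t\in(-a,b)$. Put $\Lambda=\psi(-a)=\psi(b)$.

Since $\nu$ is nonatomic, we can split $\Omega$ into $m$ sets $A$ of equal measure $\eta=\nu(\Omega)/m$. Take $\varepsilon=\Lambda\eta$, and put
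$$\ell_A(h)=\frac1\eta\int_A\frac hx\,d\nu.$$
Hölder's inequality gives $\|\ell_A\|\le\eta^{-1/p}$. By Jensen's inequality and (6.4),
$$\sum_A\psi(\ell_A(h))\le\Psi(h)/\eta\le\Lambda,\qquad h\in K.\tag{6.5}$$
Thus $\ell_A(K)\subset[-a,b]$ for every $A$. Applying (6.5) to $g$, we can choose one set $A$ with $\psi(\ell_A(g))\le\Lambda/m$. For this choice, $\ell_A(g)\to0$ as $m\to\infty$.

Now put
$$h_0=tx\mathbf 1_A,\qquad z=\sum_i\Big(\int w_ih_0\,d\mu\Big)z_i,\qquad h=h_0-z\in M.$$
Each coefficient in $z$ has modulus at most $|t|L\eta$, so $\|z\|=O(\eta)$. Also $\|h_0\|=|t|\eta^{1/p}\to0$. Since $\Psi'$ is continuous and vanishes at zero,
$$\Psi(h)=\Psi(h_0)+o(\|z\|)=\eta\psi(t)+o(\eta).$$
As $\psi(t)<\Lambda$, it follows that $h\in K$ for large $m$. Furthermore,
$$\ell_A(h)=t+O(\eta^{1-1/p}).$$

For $S=\ell_A\circ T$ we conclude that
$$e(S\circ G,y)\ge\kappa\,|\ell_A(h)-\ell_A(g)|=\kappa\,(|t|-o(1)),\qquad\operatorname{rad}U(y)\le\kappa\,\frac{a+b}2.$$
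Hence $\sup_S\operatorname{dev}(S\circ G)\ge2|t|/(a+b)$. Taking the supremum over $t$ and over level pairs, we obtain $d_p$ by (6.1). ∎

**Remark 6.1**

Part (i) covers subspaces of complex $L_p$. Indeed, up to a constant factor, $f\mapsto\operatorname{Re}(e^{is}f)$ is a real isometry into the real $L_p$ space over the product with $[0,2\pi]$. It also covers subspaces of the Schatten class $S_p$, since Heinävaara [23, Corollary 1.5] proved that the real span of any two elements of $S_p$ is isometric to a subspace of an $L_p$ space. ∎

**Example 6.1**

Let $\mathfrak F_1$ be the real Sobolev space $W^{k,p}[0,1]$, $k\ge1$, and let $Tf=f^{(k)}$. Let $\mathfrak N$ consist of the values at $n>k$ distinct points. Then $M$ is the annihilator of the Peano kernels of the $n-k$ consecutive divided differences of order $k$, so it is closed and proper. By Theorem 6.1, the supremum over $S$ of the deviation of the $L_p$ spline algorithm is exactly $d_p$. This holds for every choice of $k$, $n$ and the points, and no reconstruction has a smaller supremum.

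For $p=4$ we have $d_4=1+\sup_{s>0}\big((s^3+s)^{1/3}-s\big)$ by (6.3). A number $\kappa>0$ is an upper bound for this supremum iff
$$3\kappa s^2+(3\kappa^2-1)s+\kappa^3\ge0,\qquad\forall s>0.$$
This holds iff $1-3\kappa^2\le2\sqrt3\,\kappa^2$. Therefore
$$d_4=1+\sqrt{\frac2{\sqrt3}-1}=1.3933\ldots$$
∎

## 7. SUMMARY

Suppose that splines exist and that the radius of information is finite. If the range of $T$ is $\theta$-Hilbertian, the answer to (1.1) is $1+\cos(\pi\theta/2)$. This constant is attained within that class for every $\theta\in(0,1)$ and over both fields. If the range is a subspace of $L_p$, $1<p<\infty$, the bound is the constant $d_p$ of (6.3), which is sharp for real nonatomic $L_p$. In both cases the spline algorithm is automatically unique, and it is the only homogeneous algorithm with finite deviation.

The answer to (1.2) is negative in the following sense. For each $\theta$ there is a $\theta$-Hilbertian problem in which no reconstruction improves on $1+\cos(\pi\theta/2)$ uniformly in $S$. In real nonatomic $L_p$, no reconstruction improves on $d_p$ uniformly in $S$, for any information operator with $T(\ker\mathfrak N)$ closed and proper.

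An algorithm designed for one particular $S$ may have smaller deviation. We have not determined the exact constant for the mixed-norm spaces of Example 4.1.
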